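\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PL}{\mathcal{P}_L}
\newcommand{\pto}{\overset{p}{\to}}
\newcommand{\dto}{\overset{d}{\to}}

\begin{document}

\title{On (im)possibility of oracle inference under contamination when the `good' distribution is unknown}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider samples with an unknown, non-vanishing proportion of outliers, without assuming normality or symmetry for the other observations. We show that no location or scale parameter defined by a continuous M-functional with finitely many nuisance parameters can be estimated consistently at all normal mixtures. This holds for any estimation method, even when all but a vanishing proportion of the outliers diverge. We then construct affine equivariant weighted means and covariances that avoid the problem in any fixed dimension. Suppose the good observations are i.i.d.\ with a density and their limiting proportion exceeds one half. Then there is a radius, not depending on the sample size, beyond which outliers leave estimates and standard errors exactly unchanged with probability tending to one. With such outliers, inference on the weighted moments is asymptotically standard normal.
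\end{abstract}

\section{Introduction}
Since \cite{huber1964}, robust estimators have been designed so that distant outliers have a bounded effect. For inference this is not enough. When the outliers form a fixed proportion of the sample, a bounded bias will eventually dominate the standard error. What is needed is an oracle property: estimates and standard errors should be those we would get from the `good' observations alone.

\cite{KN} showed that the usual robust estimators lack this property. The median, the Huber estimator, the interquartile range (IQR) and the median absolute deviation (MAD) remain biased however distant the outliers are. The Tukey estimator is consistent provided its objective function has a well-identified minimum, but it inherits the bias of the scale estimator as a nuisance parameter. They left open whether there are robust M-estimators with simple inference under a fixed proportion of contamination. The alternative they point to, least trimmed squares (LTS), has an oracle theory that takes the number of outliers as known.

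We study this problem when neither the number of outliers nor the distribution of the `good' observations is known. This is the natural setting for M-estimators, which are meant to be used without a parametric model. There are two main results.

The first is negative. Take any location or scale parameter that is determined, jointly with finitely many nuisance parameters, by minimizing an expected loss or by solving estimating equations, possibly in several steps. Suppose the solution is unique and continuous over normal mixtures. Then no estimator is consistent for that parameter at every normal mixture under contamination. This is so for any positive bound on the proportion of outliers, even if all but a vanishing proportion of them diverge. Thus, the inconsistencies found by Klooster and Nielsen cannot be removed for general distributions by a better objective function, by further auxiliary parameters, or by a bias correction.

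The second is positive. We construct weights from a continuum of local moment inequalities and use them in the sample mean and covariance. Suppose the `good' observations are i.i.d.\ with any density on $\R^d$ and that their limiting proportion exceeds one half. With probability tending to one, the estimators are then bounded for arbitrary outliers. Outliers beyond a fixed radius have no effect at all, either on the estimators or on their standard errors. The studentized estimators, centred at the corresponding weighted population moments, are asymptotically standard normal, even if $o(n^{1/2})$ outliers fall inside the radius. No moment, symmetry, unimodality or uniqueness condition is needed.

In particular, we get a scale estimator for normal data whose consistency factor does not depend on the contamination. We also get standard inference in regressions with continuous regressors, symmetric errors and diverging outliers of arbitrary leverage. Given fourth moments, the efficiency relative to least squares on the `good' observations can be made arbitrarily close to one. We show that full efficiency is incompatible with root-$n$ consistency under diverging outliers.

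Section \ref{sec:background} reviews earlier approaches and defines the estimators. Section \ref{sec:results} has the general results, which are applied in Section \ref{sec:examples}. Proofs are in the Appendix.

\section{Background}\label{sec:background}
We observe $y_1,\dots,y_n\in\R^d$, of which $h$ are `good'. For a finite measure $P$ we write $Pf=\int f\,dP$ and $|P|=P(\R^d)$. The closed ball with centre zero and radius $R$ is $B_R$, and $x_+^2=\{\max(x,0)\}^2$.

\subsection{M-functionals}\label{sec:M}
An M-estimator applied to a clean sample from $F$ estimates a vector $\Gamma(F)\in\R^k$ that minimizes $F\rho(\cdot,\gamma)$ or solves $F\chi(\cdot,\gamma)=0$. The vector includes all auxiliary parameters, such as a preliminary scale. We only use two features of such functionals. Let $d=1$ and let $\mathcal{N}$ be the set of finite mixtures of non-degenerate normal distributions.

\begin{assumption}\label{as:M}
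The map $\Gamma:\mathcal{N}\to\R^k$ satisfies the following.\\
$(i)$: If $\Gamma(F)=\Gamma(G)$, then $\Gamma$ takes the same value at all mixtures of $F$ and $G$.\\
$(ii)$: For any $F_0,\dots,F_m\in\mathcal{N}$, the value $\Gamma(\sum x_iF_i)$ is continuous in the mixture weights $x_i$.
\end{assumption}

Part $(i)$ holds for unique minimizers and for unique roots, since objective functions and estimating equations are linear in $F$. By induction, it holds when $\Gamma$ is computed in finitely many such steps, each using the earlier ones. Examples satisfying both parts are the mean with the variance, the quartiles, and the median with the MAD and the Huber functional.

Part $(i)$ also holds when there are several roots, provided $\Gamma$ satisfies $(ii)$, the equations are continuously differentiable in $\gamma$, and the selected root has a non-singular Jacobian. Indeed, a common root for $F$ and $G$ is a root for their mixtures. The set of mixtures at which it is selected is closed by $(ii)$ and open by the implicit function theorem.

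Convexity of level sets as in $(i)$ is the basic tool in the literature on elicitation complexity \citep{FK}. The closest result there appears to be that of \cite{DF}, which concerns the mode and the modal interval.

\subsection{Earlier approaches to distant outliers}
Redescending estimators ignore distant observations. Their theory relies on knowledge about the shape of the `good' distribution. \cite{Collins} and \cite{CSZ} specify the distribution on a central interval, up to symmetric contamination, and leave the tails free. \cite{FE} obtain a small bias under heavy contamination of a parametric model. For general distributions, uniqueness of such functionals is a difficulty \citep{TT}. The LTS estimator of \cite{Rousseeuw} has the oracle property when $h$ is known and the outlier errors lie outside the range of the `good' errors \citep{BJN,BN}.

In the Bayesian literature, \cite{Desgagne} and \cite{GDB} use log-regularly varying tails, so that the effect of the outliers vanishes as they tend to infinity in a sample of fixed size. \cite{HKS} let the sample size grow as well, for a quantile working likelihood. We seek exact rejection at a distance that does not grow with the sample size.

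A third line of work seeks functionals that are smooth at nearly all distributions. \cite{Davies98} constructs such functionals with a high breakdown point for $d=1$. \cite{DSW} treat the multivariate $t$-functionals, whose breakdown point is at most $1/(d+1)$ \citep{DT}. These constructions aim to bound the effect of outliers rather than to remove it.

\subsection{A different approach: local moment inequalities}\label{sec:weights}
The MAD is biased because it counts to half of the full sample, and so counts the outliers wherever they are. We will only compare counts within bounded windows. A good standardization of the data should have two properties in every large window. Most observations in the window should be in a much smaller ball, and most should be outside any thin slab.

Fix tuning parameters $0<\tau<1$ and $c>1$. The leading choice is $\tau=1/2$. Let $\Theta$ be the set of standardizations $\theta y=Ay+a$ with invertible $A$. It carries the measure $d\theta=|\det A|^{-d}\,dA\,da$. For $t>0$ and $v=(v_0,v_1)\in\R\times\R^d$, define window radii $r_t=(1+t)^2$, $r_v=1+|v|$ and functions
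\begin{align*}
 f_t(z)&=\tau 1_{(|z|\le r_t)}-1_{(|z|\le t)},\\
 f_v(z)&=1_{(|z|\le r_v)}\big\{1_{(|v_0+v_1'z|\le 1)}-\tau\big\}.
\end{align*}
Let $\omega$ denote an index of either kind. It ranges over the disjoint union $\Omega$ of $(0,\infty)$ and $\R^{d+1}$, with Lebesgue measure on each part. Write
$$ f_{\theta\omega}(y)=f_\omega(\theta y),\qquad e_{\theta\omega}(y)=1_{(|\theta y|\le c r_\omega)}. $$
The two properties say that $Pf_{\theta\omega}\le0$. We measure the violations by
\begin{equation}\label{eq:Q}
 Q_P(\theta)=\int_\Omega (Pf_{\theta\omega})_+^2\,d\omega .
\end{equation}
Minimizers of $Q_P$ need not be unique, so we average over all $\theta$ with a small criterion. Let $s_P>0$ solve
\begin{equation}\label{eq:s}
 \int_\Theta\{1-sQ_P(\theta)\}_+^2\,d\theta=1,
\end{equation}
and let $g_{\theta\omega}=\{1-s_PQ_P(\theta)\}_+^2(Pf_{\theta\omega})_+^2$. The weight of a point $y$ is
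\begin{equation}\label{eq:w}
 w_P(y)=\frac{\iint g_{\theta\omega}e_{\theta\omega}(y)\,d\omega\,d\theta}{\iint g_{\theta\omega}\,d\omega\,d\theta}\in[0,1].
\end{equation}
Thus, we average the windows in which violations occur, after enlarging them by the factor $c$. Let $\phi(y)$ be the vector of all monomials of degree one and two. The weighted moments are
$$ T(P)=P(w_P\phi)/Pw_P. $$
They determine the weighted mean $\mu(P)$ and the weighted covariance $\Sigma(P)$.

Let $\kappa(P)$ be the supremum of $P(H)/|P|$ over affine hyperplanes $H$. It is zero when $P$ has a density. Lemma \ref{lem:local} shows that the above quantities are well defined, with $\Sigma(P)$ positive definite, whenever $\kappa(P)<\tau$. It also shows that $\mu$ and $\Sigma$ are affine equivariant and unchanged when $P$ is multiplied by a constant.

The criterion (\ref{eq:Q}) has the Cram\'er--von Mises form used for moment inequalities by \cite{AS}. Replacing minimization by integration goes back at least to \cite{CH} and was used for robust regression by \cite{JPW}. The new element is the choice of inequalities. They confine $\theta$ to a compact set, yet they never refer to the total mass of $P$.

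\subsection{Standard errors}
We use the influence function. With $s=s_P$, $Q_\theta=Q_P(\theta)$, $b_\theta=(1-sQ_\theta)_+$ and $p_{\theta\omega}=(Pf_{\theta\omega})_+$, let
\begin{gather*}
 \dot Q_\theta(y)=2\int p_{\theta\omega}f_{\theta\omega}(y)\,d\omega,\qquad
 \dot s(y)=-s\,\frac{\int b_\theta\dot Q_\theta(y)\,d\theta}{\int b_\theta Q_\theta\,d\theta},\\
 \dot g_{\theta\omega}(y)=2b_\theta^2p_{\theta\omega}f_{\theta\omega}(y)-2b_\theta p_{\theta\omega}^2\{\dot s(y)Q_\theta+s\dot Q_\theta(y)\}.
\end{gather*}
With $\bar\phi=\phi-T(P)$, define
\begin{equation}\label{eq:psi}
 \psi_P(y)=\frac{\iint\{g_{\theta\omega}e_{\theta\omega}(y)\bar\phi(y)+\dot g_{\theta\omega}(y)P(e_{\theta\omega}\bar\phi)\}\,d\omega\,d\theta}{\iint g_{\theta\omega}Pe_{\theta\omega}\,d\omega\,d\theta}.
\end{equation}
The estimators are found by letting $P$ have a unit mass at each observation:
$$ \hat T=T(P),\quad \hat\mu=\mu(P),\quad\hat\Sigma=\Sigma(P),\quad \hat V=\sum_{i=1}^n\psi_P(y_i)\psi_P(y_i)'. $$
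They are set to zero if $\kappa(P)\ge\tau$. None of them involves $h$.

\section{Asymptotic results}\label{sec:results}
\subsection{Asymptotic sequence of models}
We follow the setup of \cite{KN}. The `good' observations have indices in a deterministic $h$-set $\zeta_n$, where $h/n\to\lambda$. The `outliers' are arbitrary and may depend on the `good' observations. We count those that are not distant by
$$ m_n(R)=\#\{j\in\zeta_n^c:|y_j|\le R\}. $$
If the smallest `outlier' diverges, at any rate, then for each $R$ we have $m_n(R)=0$ with probability tending to one. The weaker condition $m_n(R)=o_p(n)$ allows infinitesimal contamination of any kind in addition. The infeasible estimators computed from the `good' observations are denoted $\hat T_{\zeta_n}$ and $\hat V_{\zeta_n}$.

\subsection{M-functionals cannot be estimated consistently}
We call $\nu:\mathcal{N}\to\R$ a location parameter if shifting $F$ by $a$ adds $a$ to $\nu(F)$. We call it a scale or shape parameter if it is invariant to shifts and not constant.

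\begin{theorem}[Impossibility]\label{thm:impossible}
Suppose $\Gamma$ satisfies Assumption \ref{as:M} for some $k\ge1$. Let $\nu$ be a location, scale or shape parameter that is a function of $\Gamma$. Let $0<\lambda_0<1$ and let $\hat\nu$ be any sequence of estimators. Then there exist an $F\in\mathcal{N}$ and a sequence of models in which\\
$(a)$: the `good' observations are i.i.d.\ $F$ and $\lambda>\lambda_0$;\\
$(b)$: $m_n(R)=o_p(n)$ for every $R$;\\
$(c)$: $\hat\nu$ does not converge in probability to $\nu(F)$.
\end{theorem}

In particular, an M-estimator of this kind that is consistent for $\nu(F)$ in clean samples cannot have the oracle property in all these models. The theorem covers the parameters estimated by the median, the Huber estimator, the IQR and the MAD. It shows that the difficulty lies with the parameters themselves.

There is no conflict with the consistency of the Tukey estimator. With a fixed scale, its objective function has two minimizers at an equal mixture of two distant normals. Such distributions are excluded by Assumption 3.2$(iii)$ of \cite{KN}. More generally, Theorem \ref{thm:impossible} does not rule out M-estimators that work for a restricted class of distributions, such as the normal family.

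\subsection{Boundedness and the oracle property}
We turn to the weighted moments of Section \ref{sec:weights}, for any fixed $d$.

\begin{assumption}\label{as:oracle}
\hphantom{x}\\
$(i)$: The empirical distribution of the `good' observations converges weakly in probability to a distribution $F$.\\
$(ii)$: $1-\lambda\{1-\kappa(F)\}<\tau<\lambda$.
\end{assumption}

Part $(i)$ holds when the `good' observations are i.i.d.\ or form a stationary ergodic sequence. If $F$ has a density and $\tau=1/2$, then part $(ii)$ is just $\lambda>1/2$. This cannot be relaxed for an equivariant estimator, as is seen from two distant groups of the same size and shape.

\begin{theorem}[Oracle property]\label{thm:oracle}
Suppose Assumption \ref{as:oracle}. There exist constants $R,C$, depending only on $F,\lambda,\tau,c$, and events determined by the `good' observations, with probability tending to one, on which the following holds for all values of the `outliers'.\\
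$(a)$: $\hat\mu$, $\hat\Sigma$ and $\hat\Sigma^{-1}$ have norm at most $C$.\\
$(b)$: Observations outside $B_R$ have weight zero.\\
$(c)$: $|\hat T-\hat T_{\zeta_n}|+n|\hat V-\hat V_{\zeta_n}|\le C\,m_n(R)/n$.\\
In particular, $\hat T=\hat T_{\zeta_n}$ and $\hat V=\hat V_{\zeta_n}$ on these events if $m_n(R)=0$. Moreover, $\hat T\pto T(F)$ if $m_n(R)=o_p(n)$.
\end{theorem}

Part $(c)$ joins the breakdown point approach and the infinitesimal approach in one inequality. Each `outlier' inside the ball has an effect of order $1/n$ and those outside have none. For $d=1$ and $\tau=1/2$, the location parameter $\mu(F)$ and the scale parameter $\Sigma(F)$ are estimated consistently in all the models of Theorem \ref{thm:impossible} with $\lambda>1/2$. Hence, they are not functions of any $\Gamma$ satisfying Assumption \ref{as:M}.

The proof also applies to a fixed sample. If at most $\ell$ of the `good' observations lie on any hyperplane and $n-h+\ell<\tau n<h$, then $(a)$--$(c)$ hold with constants depending on $n$ and the `good' observations. For data in general position we have $\ell=d$, and a suitable $\tau$ exists when $n-h<h-d$. This agrees with the upper bound of \cite{Davies87} for the breakdown point of affine equivariant covariance estimators.

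\subsection{Asymptotic distribution}
\begin{assumption}\label{as:dist}
\hphantom{x}\\
$(i)$: The `good' observations are i.i.d.\ $F$.\\
$(ii)$: $m_n(R)=o_p(n^{1/2})$ for the radius $R$ of Theorem \ref{thm:oracle}.
\end{assumption}

\begin{theorem}[Asymptotic distribution]\label{thm:dist}
Suppose Assumptions \ref{as:oracle}, \ref{as:dist}. Let $V=F(\psi_F\psi_F')$.\\
$(a)$: $h^{1/2}\{\hat T-T(F)\}\dto\mathsf{N}(0,V)$ and $h\hat V\pto V$.\\
$(b)$: If $F$ has a Lebesgue density, then $V$ is positive definite and
$$ \hat V^{-1/2}\{\hat T-T(F)\}\dto\mathsf{N}(0,I). $$
\end{theorem}

Neither $T(F)$ nor $V$ depends on $\lambda$ or on the `outliers', and $h$ cancels in the studentized statistic. The conditions usually imposed on redescending estimators, namely a unique solution, a non-singular derivative and a non-singular variance, are not assumed.

\subsection{Efficiency}
The benchmark is the average of $\phi(y_i)$ over the `good' observations.

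\begin{theorem}[Efficiency]\label{thm:eff}
Suppose $\kappa(F)<\tau$ and $F|y|^4<\infty$. Then $T(F)\to F\phi$ and $V\to\mathsf{Var}_F(\phi)$ as $c\to\infty$.
\end{theorem}

Thus, for a given $F$, the loss of efficiency can be made arbitrarily small. The price is a larger radius $R$. Some loss cannot be avoided if the `outliers' may diverge slowly.

\begin{theorem}\label{thm:full}
Let $d=1$. Let $\tilde\mu$ be any estimator such that $n^{1/2}(\tilde\mu-\bar y)\pto0$ in clean i.i.d.\ $\mathsf{N}(0,1)$ samples. Then there is a sequence of models with i.i.d.\ $\mathsf{N}(0,1)$ `good' observations, $\lambda=1$ and $\min_{j\in\zeta_n^c}|y_j|\to\infty$, in which $n^{1/2}\tilde\mu\pto\infty$.
\end{theorem}

\section{Examples}\label{sec:examples}
In this section $\tau=1/2$, $\lambda>1/2$ and the `good' observations are i.i.d. Standard errors are computed from $\hat V$ by the delta method.

\subsection{Location and scale}
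\begin{corollary}\label{cor:location}
Suppose $F$ has a density and $\min_{j\in\zeta_n^c}|y_j|\pto\infty$.\\
$(a)$: If $F$ is symmetric about $\mu_\circ$, then $\hat\mu\pto\mu_\circ$.\\
$(b)$: If $F=\mathsf{N}(\mu_\circ,\Sigma_\circ)$, then $\hat\Sigma/\varsigma^2\pto\Sigma_\circ$, where $\varsigma>0$ depends only on $d,c$.\\
In both cases the $t$-statistics are asymptotically standard normal.
\end{corollary}

By contrast, the consistency factors of the IQR and the MAD depend on $\lambda$ and on the proportion of `outliers' on each side \citep[Theorem 3.6]{KN}.

Symmetry is not needed for comparisons. Suppose the `good' observations in two independent samples have a common density up to a shift. By equivariance and Theorem \ref{thm:dist}, the difference of the two estimates $\hat\mu$ gives standard inference on the shift, even if the samples have different proportions of diverging `outliers'.

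\subsection{Regression}
Let $y_i=(x_i',z_i)'$ with $z_i=\alpha_\circ+\beta_\circ'x_i+\varepsilon_i$. We regress $z_i$ on $1,x_i$ by least squares with the weights (\ref{eq:w}).

\begin{corollary}\label{cor:regression}
Suppose that the `good' pairs $(x_i,\varepsilon_i)$ have a density and the same distribution as $(x_i,-\varepsilon_i)$, and that $\min_{j\in\zeta_n^c}|\varepsilon_j|\pto\infty$. Then, with probability tending to one, the estimates and standard errors equal those computed in the same way from the `good' observations. The estimates are root-$n$ consistent for $\alpha_\circ,\beta_\circ$ and the $t$-statistics are asymptotically standard normal.
\end{corollary}

There is no condition on the regressors of the `outliers'. The `good' errors may be heteroskedastic and multimodal, and no moments are required.

\section{Discussion}
Simple inference under a fixed proportion of distant `outliers' is possible without knowing their number and without a parametric model for either part of the sample (Theorems \ref{thm:oracle}, \ref{thm:dist}). It cannot be had in this generality from continuous M-functionals with finitely many nuisance parameters (Theorem \ref{thm:impossible}). For a skewed distribution, our estimand is a weighted mean, which in general differs from the mean and the median. By Theorem \ref{thm:impossible}, some such change of estimand is necessary.

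The results have limitations. They are pointwise in $F$, and we have not evaluated the radius $R$. The weights are integrals in up to $(d+1)^2$ dimensions, and we have not studied their computation or their finite sample performance. Dummy regressors give $\kappa(F)\ge1/2$. They are covered by Theorems \ref{thm:oracle} and \ref{thm:dist}$(a)$ only with a larger $\tau$, and so with fewer `outliers'. Finding a cheaper estimator with the same properties would be useful.

\appendix
\section{Proofs}
We use the topological Tverberg theorem \citep{BSS}: if $r$ is prime, then for any continuous map from a simplex with $(k+1)(r-1)+1$ vertices to $\R^k$, there are $r$ points in pairwise disjoint faces with the same image.

Measures converge vaguely if the integrals of continuous functions with compact support converge. The measures with $|P|\le1$ form a compact metrizable space in this topology. The mass of an open set is lower semicontinuous and that of a compact set is upper semicontinuous. Integrals also converge for bounded functions with compact support that are continuous almost everywhere under the limit.

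\begin{proof}[Proof of Theorem \ref{thm:impossible}]
Suppose $\hat\nu\pto\nu(F)$ in all models satisfying $(a)$, $(b)$. We extend $\nu$ and $\Gamma$ to positive multiples of distributions by normalizing.

\emph{Step 1: $\nu$ ignores escaping mass.} Let $F,G_l\in\mathcal{N}$ satisfy $G_l=\lambda_lF+H_l$, where $\lambda_l\to\lambda>\lambda_0$ and the measures $H_l\ge0$ tend vaguely to zero. We show
\begin{equation}\label{eq:stable}
 \nu(G_l)\to\nu(F).
\end{equation}
Draw an i.i.d.\ sample from $G_l$ by first drawing labels, so that an observation is `good' and comes from $F$ with probability $\lambda_l$. As $\hat\nu$ is consistent in clean samples from $G_l$, there are increasing sample sizes $n_l$ for which the following event has probability above $1-1/l$: we have $|\hat\nu-\nu(G_l)|\le1/l$ and $|h/n_l-\lambda_l|\le1/l$, and $m_{n_l}(R)/n_l\le H_l(B_R)+1/l$ for all $R$. The last part uses the Glivenko--Cantelli theorem. By averaging, there is a value of the labels given which the event has probability above $1-1/l$. Use the conditional distribution as the model for $n=n_l$. For other $n$, take $\lceil\lambda n\rceil$ `good' observations and place the `outliers' at $n$. These models satisfy $(a)$, $(b)$, so $\hat\nu\pto\nu(F)$. This gives (\ref{eq:stable}).

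\emph{Step 2: constants.} Choose $0<\eta<1$ with $1/(1+\eta)>\lambda_0$. Let $M=4/\eta^2$ and $Z=kM(2M)^k$. Let $r\ge2Z$ be prime and $N=(k+1)(r-1)+1$. Choose an integer $q$ with $(1+\eta/2)^{q-1}\ge Z$ and let $m=Nq$.

\emph{Step 3: nested clusters.} For a location parameter, take $F_0=G=\mathsf{N}(0,1)$ and $\delta=1$. Otherwise, take $F_0,G\in\mathcal{N}$ with $\delta=|\nu(G)-\nu(F_0)|>0$. For $1\le i\le m$, let $F_i$ be $G$ shifted by some $a_i\ge1$. Then $|\nu(F_i)-\nu(F_0)|\ge\delta$. For weights $x_l\ge0$ with $x_0>0$, write $P_i=\sum_{l\le i}x_lF_l$ and $S_i=\sum_{l\le i}x_l$. We can choose $a_1,\dots,a_m$ in turn so that, for all weights,
\begin{align}
 x_i\le\eta S_{i-1}\quad&\Rightarrow\quad|\nu(P_i)-\nu(P_{i-1})|\le\delta/(3m),\label{eq:small}\\
 S_{i-1}\le\eta x_i\quad&\Rightarrow\quad|\nu(P_i)-\nu(F_i)|\le\delta/(3m).\label{eq:large}
\end{align}
Indeed, given $a_1,\dots,a_{i-1}$, suppose (\ref{eq:small}) fails along a sequence of weights and of shifts $a_i\to\infty$. Normalize so that $S_{i-1}=1$ and pass to a subsequence with $x_l\to x_l^*$ for $l\le i$. Let $F=\sum_{l<i}x_l^*F_l$. Let $\varrho$ be the least ratio $x_l/x_l^*$ over $l<i$ with $x_l^*>0$, so that $\varrho\to1$. Both $P_i-\varrho F$ and $P_{i-1}-\varrho F$ are non-negative and tend vaguely to zero, while $S_i\le1+\eta$. By (\ref{eq:stable}), both $\nu(P_i)$ and $\nu(P_{i-1})$ tend to $\nu(F)$, which is a contradiction. Suppose instead that (\ref{eq:large}) fails along such a sequence. Shift $P_i$ and $F_i$ by $-a_i$, which leaves $\nu(P_i)-\nu(F_i)$ unchanged. Then $P_i/S_i$ is $(x_i/S_i)G$ plus a measure escaping to $-\infty$, where $x_i/S_i\ge1/(1+\eta)$. Along a subsequence, this contradicts (\ref{eq:stable}). Thus, both implications hold for all large $a_i$.

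\emph{Step 4: a simplex of mixtures.} Let $\mathcal{Z}$ be the simplex of vectors $z=(z_1,\dots,z_m)\ge0$ that sum to $Z$ and vanish outside the $N$ sites $q,2q,\dots,Nq$. Let $E_i=(1+\eta/2)^i$. For $z\in\mathcal{Z}$, let $P(z)$ be the measure $P_m$ with weights
$$ x_0=1,\qquad x_i=(E_i-E_{i-1})(1+z_i)=(\eta/2)E_{i-1}(1+z_i). $$
We have $S_{i-1}\ge E_{i-1}$, so $z_i\le1$ implies $x_i\le\eta S_{i-1}$. At a site $i$ we have $S_{i-1}\le E_{i-1}+ZE_{i-q}\le2E_{i-1}$, so $z_i\ge M$ implies $S_{i-1}\le\eta x_i$.

Suppose no coordinate of $z$ is in $(1,M)$. Let $i(z)$ be the largest $i$ with $z_i\ge M$, or zero if there is none. Apply (\ref{eq:small}) for $i>i(z)$ and, if $i(z)>0$, apply (\ref{eq:large}) for $i=i(z)$. This gives
\begin{equation}\label{eq:winner}
 |\nu\{P(z)\}-\nu(F_{i(z)})|\le\delta/3.
\end{equation}

\emph{Step 5: a level set.} The map $z\mapsto\Gamma\{P(z)\}$ is continuous by Assumption \ref{as:M}$(ii)$. By the Tverberg theorem it takes a common value at points $z^1,\dots,z^r$ with disjoint supports. As $P(z)$ is affine in $z$, Assumption \ref{as:M}$(i)$ shows that $\Gamma$, and hence $\nu$, is constant on their convex hull.

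The average $\bar z$ of these points has coordinates of at most $Z/r\le1/2$, so $i(\bar z)=0$. As $N<(k+1)r$, one of the points, say $z^1$, has at most $k$ non-zero coordinates. Consider the $k+1$ values $t=(2M)^{-l}$ for $l=0,\dots,k$. For each $i$, at most one of them gives $tz^1_i\in(1/2,M)$. Thus, for some such $t$, no coordinate of $tz^1$ is in $(1/2,M)$. The largest coordinate is at least $(2M)^{-k}Z/k=M$. Then $z^*=tz^1+(1-t)\bar z$ has no coordinate in $(1,M)$ and $i(z^*)\ge1$. By (\ref{eq:winner}), $|\nu\{P(z^*)\}-\nu\{P(\bar z)\}|\ge\delta/3$. This is a contradiction, as both points are in the convex hull.
\end{proof}

Theorems \ref{thm:oracle}--\ref{thm:eff} rest on four lemmas. For $L\ge1$ and unit vectors $u=(u_0,u_1)\in\R^{d+1}$, let $D_{Lu}=\{y\in B_L:|u_0+u_1'y|\ge1/L\}$. Let $\PL$ be the set of measures with
\begin{equation}\label{eq:PL}
 |P|\le1,\qquad P(B_L)\ge\tau+1/L,\qquad \inf_uP(D_{Lu})\ge1-\tau+1/L.
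\end{equation}
The set $\PL$ increases with $L$. It is vaguely compact, because $B_L$ and $D_{Lu}$ are compact. Its members have $\kappa(P)<\tau$. If $P\in\PL$, $\tilde P\ge P$ and $|\tilde P|\le1$, then $\tilde P\in\PL$. This last property is what allows arbitrary `outliers'.

\begin{lemma}\label{lem:nbhd}
Suppose $\tau<|G|\le1$ and $|G|\{1-\kappa(G)\}>1-\tau$. Then some $\PL$ contains a vague neighbourhood of $G$ among the measures with $|P|\le1$.
\end{lemma}
\begin{proof}
Otherwise there are $P_l\to G$ with $|P_l|\le1$ and $P_l\notin\mathcal{P}_l$. Some open ball has $G$-mass above $\tau$, so $P_l(B_l)\ge\tau+1/l$ for large $l$. Hence, $P_l(D_{lu_l})<1-\tau+1/l$ for unit vectors $u_l$, which converge to some $u$ along a subsequence. For large $\varrho$, the open set $U=\{|y|<\varrho,\ |u_0+u_1'y|>1/\varrho\}$ has $G(U)>1-\tau$. But $U\subset D_{lu_l}$ for large $l$ in the subsequence, which contradicts $\liminf P_l(U)\ge G(U)$.
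\end{proof}

\begin{lemma}\label{lem:Q}
Fix $L$. The following holds for all $P\in\PL$, with sets that do not depend on $P$.\\
$(a)$: $Q_P(\theta)>0$ for all $\theta$.\\
$(b)$: For each compact $K\subset\Theta$ there is a bounded $J\subset\Omega$ such that $Pf_{\theta\omega}\le0$ for $\theta\in K$, $\omega\notin J$.\\
$(c)$: For each $M>0$ there is a compact $K\subset\Theta$ such that $Q_P>M$ outside $K$.
\end{lemma}
\begin{proof}
Write $W_\omega=\{y:|\theta y|\le r_\omega\}$ and $S_v=\{y:|v_0+v_1'\theta y|\le1\}$. Then
\begin{align}
 Pf_{\theta t}&=\tau P(W_t)-P(|\theta y|\le t)=P(t<|\theta y|\le r_t)-(1-\tau)P(W_t),\label{eq:ft}\\
 Pf_{\theta v}&=P(W_v\cap S_v)-\tau P(W_v)=(1-\tau)P(W_v)-P(W_v\setminus S_v).\label{eq:fv}
\end{align}

$(a)$ Let $\varrho$ be the least value of $|\theta y|$ on the support of $P$. If $\varrho>0$ and $\varrho/4<t<\varrho$, then $r_t\ge4t>\varrho$, so $Pf_{\theta t}=\tau P(W_t)>0$. If $\varrho=0$ and $|v|\le1/4$, then $W_v\subset S_v$, so $Pf_{\theta v}=(1-\tau)P(W_v)>0$.

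$(b)$ The affine function $v_0+v_1'\theta y$ has coefficients $\tilde v=(v_0+v_1'a,A'v_1)$. Choose $C$ such that, for $\theta\in K$, we have $|\tilde v|\ge|v|/C$, and $|\theta y|\le C$ on $B_L$. For $t\ge C$, we get $Pf_{\theta t}\le\tau-P(B_L)<0$. For $|v|>CL$ and $u=\tilde v/|\tilde v|$, we have $D_{Lu}\subset W_v\setminus S_v$. Hence, $Pf_{\theta v}\le1-\tau-P(D_{Lu})<0$.

$(c)$ Let $|\theta|$ be the Frobenius norm of $(a,A)$. On $B_L$ we have $|\theta y|\le2L|\theta|$. Some row of $(a,A)$ has norm at least $|\theta|/\sqrt d$. If $u$ is its direction, then $|\theta y|\ge|\theta|/(L\sqrt d)$ on $D_{Lu}$. The second form in (\ref{eq:ft}) gives $Pf_{\theta t}\ge1/L$ for
$$ (2L|\theta|)^{1/2}\le t<|\theta|/(L\sqrt d). $$
Thus, $Q_P(\theta)>M$ when $|\theta|$ exceeds some $C_0$.

Now let $|\theta|\le C_0$ and $C_1=1+2LC_0$, so that $|(1,\theta y)|\le C_1$ on $B_L$. Let $\sigma$ be the least singular value of $A$ and $x$ a unit vector with $|A'x|=\sigma$. Let $v^\circ$ be the direction of the vector $(-x'a,x)$, whose norm is at least one. Then $|v^\circ_0+v_1^{\circ\prime}\theta y|\le|x'Ay|\le\sigma L$ on $B_L$. Consider the cylinder of points $v=\alpha v^\circ+v^\perp$, where $v^\perp$ is orthogonal to $v^\circ$ and
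$$ C_1\le\alpha\le1/(2\sigma L),\qquad|v^\perp|\le1/(2C_1). $$
For these $v$ we have $B_L\subset W_v\cap S_v$, so $Pf_{\theta v}\ge1/L$ by (\ref{eq:fv}). The volume of the cylinder diverges as $\sigma\to0$. Thus, $Q_P(\theta)>M$ when $\sigma$ is below some $\sigma_0>0$. Take $K=\{|\theta|\le C_0,\ \sigma\ge\sigma_0\}$.
\end{proof}

Let $I_P=\int b_\theta Q_\theta\,d\theta$ and $N_P=\iint g_{\theta\omega}Pe_{\theta\omega}\,d\omega\,d\theta$.

\begin{lemma}\label{lem:local}
$(a)$: If $\kappa(P)<\tau$, then (\ref{eq:s}) has a unique solution, $I_P,N_P>0$, and $\Sigma(P)$ is positive definite. For $\alpha>0$ we have $w_{\alpha P}=w_P$ and $\psi_{\alpha P}=\psi_P/\alpha$. If $P^\gamma$ is the image of $P$ under $\gamma\in\Theta$, then $w_{P^\gamma}(\gamma y)=w_P(y)$.\\
$(b)$: For each $L$ there are $s_0>0$, a compact $K$, a bounded $J$ and a radius $R$, of which only $R$ depends on $c$, with the following properties. For $P\in\PL$ we have $s_P\ge s_0$, while $s_0Q_P>1$ outside $K$ and $Pf_{\theta\omega}\le0$ on $K\times J^c$. For $(\theta,\omega)\in K\times J$, the functions $f_{\theta\omega},e_{\theta\omega}$ vanish outside $B_R$. Hence, so do $w_P$ and $\psi_P$.
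\end{lemma}
\begin{proof}
Multiplying $P$ by $\alpha$ multiplies $Q,s,g,\dot Q,\dot s,\dot g$ by $\alpha$ to the powers $2,-2,2,1,-3,1$. This gives the scaling statements. By Lemma \ref{lem:nbhd} applied to $P/|P|$, we may therefore assume $P\in\PL$.

Fix a compact set in $\Theta$ of measure at least 4. As $|Pf_{\theta\omega}|\le1$, Lemma \ref{lem:Q}$(b)$ gives a bound $Q_P\le M_0$ on that set, uniformly over $\PL$. Let $s_0=1/(2M_0)$ and let $\Psi_P(s)$ be the integral in (\ref{eq:s}), so that $\Psi_P(s_0)\ge1$. By Lemma \ref{lem:Q}$(a,c)$, the function $\Psi_P$ is finite and convex on $(0,\infty)$, strictly decreasing where positive, and vanishing at infinity. Hence, $s_P\ge s_0$ exists and is unique. Take $K$ from Lemma \ref{lem:Q}$(c)$ with $M=2M_0$, and then $J$ from Lemma \ref{lem:Q}$(b)$. The sets $\{|\theta y|\le cr_\omega\}$ for $(\theta,\omega)\in K\times J$ lie in a common ball $B_R$. This proves $(b)$.

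Since $Q_P>0$, we get $I_P>0$ and $\iint g_{\theta\omega}=\int b_\theta^2Q_\theta>0$. Since $Pf_{\theta\omega}>0$ implies $Pe_{\theta\omega}>0$, we get $N_P>0$, and so $Pw_P>0$.

If $\gamma y=\tilde Ay+\tilde a$, the map $\theta\mapsto\theta\gamma$ is $(A,a)\mapsto(A\tilde A,A\tilde a+a)$. Its Jacobian is $|\det\tilde A|^d$, so it preserves $d\theta$. As $P^\gamma f_{\theta\omega}=Pf_{\theta\gamma,\omega}$, the invariance of the weights follows by substitution.

Finally, suppose $\Sigma(P)$ is singular, so that $P(w_P1_{H^c})=0$ for a hyperplane $H$. By Fubini's theorem, there is a $\theta\in K$ such that $P(e_{\theta\omega}1_{H^c})=0$ for almost all $\omega$ in $\Omega_\theta=\{\omega:Pf_{\theta\omega}>0\}$. This set is bounded and has positive measure. Let $r_*\ge1$ be the essential supremum of $r_\omega$ over it. Then
$$ P(|\theta y|\le r_*)>0,\qquad P(|\theta y|<cr_*,\ y\notin H)=0. $$
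As $c>1$, there is a $v^*$ with $r_*<r_{v^*}<cr_*$ and $v_0^*+v_1^{*\prime}\theta y=0$ on $H$. For all $v$ near $v^*$ we have $r_*<r_v<cr_*$ and $W_v\cap H\subset S_v$. By (\ref{eq:fv}), $Pf_{\theta v}=(1-\tau)P(W_v)>0$ for these $v$. This contradicts the definition of $r_*$.
\end{proof}

Given $L$, all integrals over $\theta,\omega$ can now be restricted to $K\times J$, which has finite measure. Let $\xi_{\theta\omega}=(f_{\theta\omega},e_{\theta\omega},e_{\theta\omega}\phi)$. On $K\times J$, these functions are uniformly bounded and vanish outside $B_R$. For a signed measure $\Delta$, define the seminorm
$$ \|\Delta\|^2=\iint_{K\times J}|\Delta\xi_{\theta\omega}|^2\,d\omega\,d\theta. $$
Below, $C$ and the constants in $O(\cdot)$ depend only on $d,\tau,c,L$. We note that
\begin{equation}\label{eq:lip}
 \iint_{K\times J}|\xi_{\theta\omega}(y)-\xi_{\theta\omega}(\tilde y)|\,d\omega\,d\theta\le C|y-\tilde y|.
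\end{equation}
Indeed, $f_{\theta\omega}$ and $e_{\theta\omega}$ are linear combinations of indicators that $Ay+a$ belongs to convex sets of bounded diameter. Given $A,\omega$, the set of $a$ for which exactly one of $Ay+a$ and $A\tilde y+a$ belongs to such a set has volume at most $C|y-\tilde y|$. Further, $\phi$ is bounded and Lipschitz on $B_R$.

\begin{lemma}\label{lem:smooth}
Fix $L$.\\
$(a)$: $T$ is vaguely continuous on $\PL$, and $\mu,\Sigma,\Sigma^{-1}$ are bounded on $\PL$.\\
$(b)$: For $P\in\PL$, the function $\psi_P$ is Lipschitz, $|\psi_P|\le C$ and $P\psi_P=0$.\\
$(c)$: For $P,\tilde P\in\PL$ and $\Delta=\tilde P-P$,
\begin{gather*}
 |T(\tilde P)-T(P)|+\sup_y|\psi_{\tilde P}(y)-\psi_P(y)|\le C\|\Delta\|,\\
 |T(\tilde P)-T(P)-\Delta\psi_P|\le C\|\Delta\|^2.
\end{gather*}
\end{lemma}
\begin{proof}
A tilde marks quantities computed from $\tilde P$. We repeatedly use
\begin{equation}\label{eq:taylor}
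 |(x+z)_+^2-x_+^2-2x_+z|\le z^2.
\end{equation}
Let $\delta_\theta^2=\int_J(\Delta f_{\theta\omega})^2d\omega$. It is bounded and $\int_K\delta_\theta^2\,d\theta\le\|\Delta\|^2$. For $\theta\in K$,
\begin{equation}\label{eq:dQ}
 |\tilde Q_\theta-Q_\theta|\le C\delta_\theta,\qquad|\tilde Q_\theta-Q_\theta-\Delta\dot Q_\theta|\le\delta_\theta^2.
\end{equation}
Consequently,
\begin{equation}\label{eq:dPsi}
 |\Psi_{\tilde P}(s)-\Psi_P(s)|\le Cs\|\Delta\|\qquad\text{for all } s\ge s_0.
\end{equation}

$(a)$ Given $A,\omega,y$, the function $\xi_{\theta\omega}$ is continuous at $y$ unless $a$ belongs to a finite union of spheres and hyperplanes. By Fubini's theorem, for almost all $(\theta,\omega)$, it is continuous $P$-almost everywhere. Thus, if $\tilde P\to P$ vaguely along a sequence, then $\|\Delta\|\to0$ by dominated convergence. By (\ref{eq:dPsi}) and the strict monotonicity of $\Psi_P$, we get $\tilde s\to s$. With (\ref{eq:dQ}), it follows that $I_P$, $N_P$ and
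$$ T(P)=N_P^{-1}\iint g_{\theta\omega}P(e_{\theta\omega}\phi)\,d\omega\,d\theta $$
are continuous. By compactness of $\PL$ and Lemma \ref{lem:local}$(a)$, the quantities $s_P$, $1/I_P$, $1/N_P$, $\mu$, $\Sigma$ and $\Sigma^{-1}$ are bounded.

$(b)$ By these bounds, $\psi_P(y)$ is the integral over $K\times J$ of a bounded matrix, not depending on $y$, times $\xi_{\theta\omega}(y)$. Hence, $\psi_P$ is bounded, it is Lipschitz by (\ref{eq:lip}), and $|\Delta\psi_P|\le C\|\Delta\|$. From the definitions, $P\dot Q_\theta=2Q_\theta$, $P\dot s=-2s$ and $P\dot g_{\theta\omega}=2g_{\theta\omega}$. Thus, $N_PP\psi_P=3\iint g_{\theta\omega}P(e_{\theta\omega}\bar\phi)=0$.

$(c)$ If $s\le\tilde s$, convexity gives $\Psi_{\tilde P}(s)\ge1+2I_{\tilde P}(\tilde s-s)$, while $\Psi_P(s)=1$. Then (\ref{eq:dPsi}) shows $|\tilde s-s|\le C\|\Delta\|$. The case $\tilde s\le s$ is symmetric. By (\ref{eq:taylor}) and (\ref{eq:dQ}),
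$$ \tilde b_\theta^2-b_\theta^2=-2b_\theta\{(\tilde s-s)Q_\theta+s\Delta\dot Q_\theta\}+O(\delta_\theta^2+\|\Delta\|^2). $$
The left-hand side integrates to zero by (\ref{eq:s}). Hence, $\tilde s-s=\Delta\dot s+O(\|\Delta\|^2)$.

Let $\epsilon_{\theta\omega}=|\Delta\xi_{\theta\omega}|+\delta_\theta+\|\Delta\|$, so that $\iint\epsilon_{\theta\omega}^2\le C\|\Delta\|^2$. Multiply the expansion of $\tilde b_\theta^2$ by that of $\tilde p_{\theta\omega}^2$ from (\ref{eq:taylor}) to get
$$ \tilde g_{\theta\omega}-g_{\theta\omega}=\Delta\dot g_{\theta\omega}+O(\epsilon_{\theta\omega}^2)=O(\epsilon_{\theta\omega}). $$
In particular, $N_{\tilde P}-N_P=O(\|\Delta\|)$. Recall that $\bar\phi=\phi-T(P)$ and, omitting subscripts, $\iint gP(e\bar\phi)=0$. Therefore,
\begin{align*}
 N_{\tilde P}\{T(\tilde P)-T(P)\}
 &=\iint\big\{g\,\Delta(e\bar\phi)+(\tilde g-g)P(e\bar\phi)+(\tilde g-g)\Delta(e\bar\phi)\big\}\\
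 &=N_P\,\Delta\psi_P+O(\|\Delta\|^2).
\end{align*}
Divide by $N_{\tilde P}$ and use $|\Delta\psi_P|\le C\|\Delta\|$ to get both bounds for $T$. Finally, $\psi_P(y)$ is formed from $\xi_{\theta\omega}(y)$ and the bounded quantities $p_{\theta\omega}$, $P\xi_{\theta\omega}$, $Q_\theta$, $b_\theta$, $s$, $T(P)$, $1/I_P$, $1/N_P$ by sums, products and integration. Each of these quantities changes by $O(|\Delta\xi_{\theta\omega}|)$, $O(\delta_\theta+\|\Delta\|)$ or $O(\|\Delta\|)$ when $\tilde P$ replaces $P$. Integrating gives the bound for $\psi$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:oracle}]
Let $F_n$ and $P_n$ be the empirical distributions of the `good' observations and of all observations. Let $G_n=(h/n)F_n$. By Assumption \ref{as:oracle}$(ii)$, Lemma \ref{lem:nbhd} applies to both $\lambda F$ and $F$. Choose $L$ so that $\PL$ contains a neighbourhood of each, and take $R$ from Lemma \ref{lem:local}. By Assumption \ref{as:oracle}$(i)$, the event $G_n\in\PL$ has probability tending to one. On this event $P_n\in\PL$ for all values of the `outliers', as $P_n\ge G_n$.

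By the scaling in Lemma \ref{lem:local}$(a)$, we have $\hat T=T(P_n)$, $\hat T_{\zeta_n}=T(G_n)$ and
$$ n\hat V=P_n(\psi_{P_n}\psi_{P_n}'),\qquad n\hat V_{\zeta_n}=G_n(\psi_{G_n}\psi_{G_n}'). $$
Parts $(a)$, $(b)$ follow from Lemmas \ref{lem:smooth}$(a)$, \ref{lem:local}$(b)$. The measure $P_n-G_n$ gives mass $m_n(R)/n$ to $B_R$, so $\|P_n-G_n\|\le Cm_n(R)/n$. As the functions $\psi$ are bounded and vanish outside $B_R$, Lemma \ref{lem:smooth}$(c)$ gives part $(c)$. Consistency follows since $T(G_n)\pto T(\lambda F)=T(F)$ by Lemma \ref{lem:smooth}$(a)$. For a fixed sample, apply Lemma \ref{lem:nbhd} directly to $G_n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dist}]
$(a)$ Take $L$ as above. By Theorem \ref{thm:oracle}$(c)$ and Assumption \ref{as:dist}$(ii)$, it suffices to consider $\hat T_{\zeta_n}=T(F_n)$ and $h\hat V_{\zeta_n}=F_n(\psi_{F_n}\psi_{F_n}')$. We have $F_n\in\PL$ with probability tending to one. By independence and Fubini's theorem, $\mathsf{E}\|F_n-F\|^2\le C/h$. Lemma \ref{lem:smooth}$(b,c)$ gives
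$$ T(F_n)-T(F)=F_n\psi_F+O_p(h^{-1}),\qquad h\hat V_{\zeta_n}=F_n(\psi_F\psi_F')+O_p(h^{-1/2}). $$
Apply the central limit theorem and the law of large numbers.

$(b)$ Suppose $\alpha'\psi_F=0$ holds $F$-almost everywhere for a vector $\alpha\ne0$. The function $\pi=\alpha'\phi$ is a non-constant polynomial of degree at most two. Thus, $\gamma_ty=y+t\nabla\pi(y)$ is affine, and it is invertible for small $t>0$. Let $F^t$ be the image of $F$ under $\gamma_t$. By invariance of the weights, $\alpha'T(F^t)=F(w_F\,\pi\circ\gamma_t)/Fw_F$. As $w_F$ has bounded support and $\nabla\pi$ vanishes only on a null set,
\begin{equation}\label{eq:positive}
 \lim_{t\downarrow0}\alpha'\{T(F^t)-T(F)\}/t=F(w_F|\nabla\pi|^2)/Fw_F>0.
\end{equation}

We show that the limit is also zero. As $F$ has a density, $F^t\to F$ in total variation. Hence, $F^t\in\PL$ for small $t$ and $(F^t-F)\xi_{\theta\omega}\to0$ uniformly on $K\times J$. For small $t$, both $\xi_{\theta\omega}$ and $\xi_{\theta\omega}\circ\gamma_t$ vanish outside $B_{R+1}$. Then (\ref{eq:lip}) shows that $\iint|(F^t-F)\xi_{\theta\omega}|$ is at most a constant times $t$. Together, these facts give $\|F^t-F\|^2=o(t)$.

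A Lipschitz function is differentiable with gradient zero at Lebesgue-almost all points of its zero set \citep[Section 3.1.2]{EG}. Thus, $\alpha'\psi_F$ has gradient zero $F$-almost everywhere. It has bounded support, so dominated convergence gives $(F^t-F)(\alpha'\psi_F)=o(t)$. By Lemma \ref{lem:smooth}$(c)$, this contradicts (\ref{eq:positive}). Hence, $V$ is positive definite, and the limit distribution follows from $(a)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:eff}]
The functions $g_{\theta\omega}$ and $\dot g_{\theta\omega}(y)$ do not depend on $c$. They are uniformly bounded and vanish outside $K\times J$. As $c\to\infty$, we have $e_{\theta\omega}\to1$ pointwise. By dominated convergence, $w_F\to1$ pointwise, $N_F\to\iint g_{\theta\omega}$ and $T(F)\to F\phi$. Likewise, $F(e_{\theta\omega}\bar\phi)\to0$ boundedly. Hence, the second term in (\ref{eq:psi}) vanishes uniformly in $y$, while the first converges to $\phi-F\phi$ in $L^2(F)$.
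\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:full}]
Let $\Phi=\mathsf{N}(0,1)$ and let $H_M$ be $\Phi$ conditioned on $y>M$. Draw $n$ independent observations from $(1-n^{-1/2})\Phi+n^{-1/2}H_M$. Under the clean model, the likelihood ratio has second moment $(1+\chi_M/n)^n\le\exp(\chi_M)$, where $\chi_M$ is the finite $\chi^2$-divergence of $H_M$ from $\Phi$. By the Cauchy--Schwarz inequality, $n^{1/2}(\tilde\mu-\bar y)\pto0$ also under the mixture, for fixed $M$. There, $n^{1/2}\bar y$ has mean at least $M$ and variance tending to one. By Chebyshev's inequality,
$$ \limsup_{n\to\infty}\mathsf{P}(n^{1/2}\tilde\mu\le M/2)\le9/M^2. $$
Thus, if $M=M_n\to\infty$ slowly enough, then with probability tending to one we have $n^{1/2}\tilde\mu>M_n/2$ and between one and $2n^{1/2}$ observations are drawn from $H_{M_n}$. By averaging, the same holds conditionally on a suitable deterministic value $\zeta_n$ of the set of observations drawn from $\Phi$. The conditional distributions are the required models.
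\end{proof}

\begin{proof}[Proof of Corollaries \ref{cor:location}, \ref{cor:regression}]
In the regression, $|\varepsilon_j|\le|\alpha_\circ|+(1+|\beta_\circ|)|y_j|$. Thus, in all cases $m_n(R)=0$ with probability tending to one, and Theorems \ref{thm:oracle}, \ref{thm:dist} apply. The parameters $(\mu,\Sigma)$ are a smooth reparametrization of $T$. So are the regression coefficients together with the residual variance and the moments of $x$. The delta method therefore applies with a derivative of full rank, and it remains to identify the estimands.

If an affine map $\gamma$ preserves $F$, then $w_F\circ\gamma=w_F$ by Lemma \ref{lem:local}$(a)$. The map $y\mapsto2\mu_\circ-y$ gives $\mu(F)=\mu_\circ$. Orthogonal maps give $\Sigma\{\mathsf{N}(0,I)\}=\varsigma^2I$ with $\varsigma>0$, and then $\Sigma\{\mathsf{N}(\mu_\circ,\Sigma_\circ)\}=\varsigma^2\Sigma_\circ$ by equivariance. The map $(x,z)\mapsto(x,2\alpha_\circ+2\beta_\circ'x-z)$ changes the sign of $\varepsilon$. It gives $F(w_F\varepsilon)=0$ and $F(w_Fx\varepsilon)=0$. These are the weighted normal equations, which have a unique solution as $\Sigma(F)$ is positive definite.
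\end{proof}

\setlength{\bibsep}{0pt}
\end{document}
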